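\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\rms}{\mathrm{rms}}

\title{Optimal Storage for Inline Compression in Smooth Nonlinear Iterations of Parabolic Type:\\ $\frac1s\log_2T$ Bits per Unknown at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the state of an iterative method is kept in compressed form, every step adds an error. The usual stability analysis absorbs the errors of $T$ steps with $\log_2T$ extra bits per unknown. We ask how many bits are needed if the format and the order of operations may be chosen freely, while the nonlinear advancement operator remains a black box that can be evaluated in high precision. We consider recurrences whose solution operators are uniformly $C^s$ near the trajectory, and in which the trajectory and its perturbations change at a rate of about $1/t$, as in parabolic problems. At fixed accuracy, and with the number of unknowns polynomially related to $T$, we prove that the optimal storage for this class is $(1/s+o(1))\log_2T$ bits per unknown. The lower bound holds for all randomized methods with polynomially many evaluations. The upper bound is attained by a deterministic method with $T^{1+o(1)}$ evaluations. If the condition on perturbations is dropped and $s>1$, the optimal coefficient of $\log_2T$ lies between $1/s$ and $2/(s-1)$. The results are asymptotic, and the constants in the construction are large.
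\end{abstract}

\section{Introduction}

Large simulations are often limited by memory well before they are limited by arithmetic. One response is to keep the solution in a lossy format such as ZFP \cite{zfp}, and to decompress values only while an update is being computed. The difficulty is that the state is then perturbed at every step.

Building on the single-use error bound of \cite{error}, Fox, Diffenderfer, Hittinger, Sanders and Lindstrom \cite{fox} bounded the accumulated error for Lipschitz continuous and Kreiss bounded advancement operators. Their estimates call for about $\log_2(T/\epsilon)$ bit planes to reach accuracy $\epsilon$ after $T$ steps. For a contraction with constant $L$, the quantity $1/(1-L)$ takes the place of $T$. We call the bits beyond $\log_2(1/\epsilon)$ \emph{guard bits}.

Later work has reduced this overhead in particular settings. The bias of ZFP can be corrected \cite{bias}. Stochastic rounding typically replaces error growth of order $T$ by $\sqrt T$ \cite{chm}, which halves the number of guard bits, and it does better still for the heat equation \cite{croci}. Multigrid can solve regular elliptic problems with $O(1)$ bits per unknown \cite{bauer}. General integer systems with polynomially bounded entries can be solved with $O(\log n)$ bits for each of $n$ unknowns \cite{liu}. These results leave open how much of the cost of accumulation belongs to the problem, and how much to the format or to the habit of taking each step exactly once.

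In this paper we answer that question for a broad class of nonlinear recurrences. The answer depends on smoothness. Suppose that the solution operators are uniformly $C^s$ near the trajectory, and that the trajectory moves by about $1/t$ or less in step $t$. Put $\beta=\log_2(1/\epsilon)$. Up to lower-order terms, the least number $b$ of stored bits per unknown satisfies
\begin{equation}\label{eq:main}
\frac{\beta+\log_2T}{s}\ \le\ b\ \le\ \beta+\frac{\beta+\log_2T}{s}.
\end{equation}
The lower bound (Theorem~\ref{thm:lower}) is a worst-case bound over the class, and it applies to every format, randomized or not. The upper bound (Theorem~\ref{thm:upper}) uses $O(T(T/\epsilon)^\delta)$ evaluations for any fixed $\delta>0$. It requires $s>1$ and one of two conditions: the recurrence smooths perturbations as a parabolic problem does, or $\epsilon\le T^{-1/(s-1)}$. For smoothing recurrences at fixed accuracy, the two sides of \eqref{eq:main} agree to leading order. Thus the $\log_2T$ guard bits of \cite{fox} cannot be avoided under a Lipschitz hypothesis alone. On the other hand, for $s>2$ a deterministic method can pass the level $\frac12\log_2T$ suggested by stochastic rounding.

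The method stores a coarse copy of the state and replaces a long run of steps by a polynomial model around that copy. It evaluates the model recursively, one digit at a time. Ordinarily each level of the recursion would need its own arrays, which would cost $\log T$ bits per unknown again. Here all levels share a constant number of narrow arrays, and each level computes on top of whatever the others have left there.

Computing in occupied memory goes back to Ben-Or and Cleve \cite{boc}, and was developed as catalytic computation in \cite{buhrman}. Cleve \cite{cleve} used additional registers to obtain nearly linear cost, and Cook and Mertz \cite{cm} cancel unknown register contents by interpolation. Recent catalytic algorithms for graphs and matrix powers include \cite{cp,chmel,cds}. The register programs in these works rely on exact modular identities, which rounding destroys. We make rounding repeatable by combining shifts, as in \cite{sz,cp}, with syndromes, as in \cite{dodis}. We also use digit splitting \cite{ozaki} and the propagation of Taylor coefficients by interpolation \cite{guw}. The lower bound uses the classical device of hiding a bump between sample points \cite{tww}.

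Section~\ref{sec:prelim} sets out the definitions. Section~\ref{sec:bounds} proves the storage bounds, and Section~\ref{sec:examples} checks the hypotheses for some standard schemes.

\section{Preliminary Notation, Definitions, and Lemmas}\label{sec:prelim}

Throughout, $n\ge2$, $0<\epsilon\le1/4$, and $\beta=\log_2(1/\epsilon)$. We fix any norm on $\R^n$ with
\[
\|x\|_{\rms}\le\|x\|\le\|x\|_\infty,\qquad \|x\|_{\rms}:=n^{-1/2}\|x\|_2 .
\]
Such a norm dominates the mean absolute value of the entries. Floors and residues of vectors are taken entrywise, and a scalar added to a vector is added to every entry.

\subsection{Advancement Operators}

We consider the recurrence
\[
y_t=g_t(y_{t-1}),\qquad g_t:\R^n\to\R^n,\qquad t=1,\dots,T .
\]
Its solution operators are $g_{t,t'}=g_{t'}\circ\dots\circ g_{t+1}$, where $g_{t,t}$ is the identity. Fix real numbers $s\ge1$ and $K\ge3$, and put
\[
d=\lceil s\rceil-1,\qquad V=K\log_2(2T),\qquad \mathcal B_t=\{x:\|x-y_t\|\le1/K\}.
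\]

\begin{definition}
The recurrence is \textbf{stable of order $s$} if $\|y_t\|\le1$ for all $t$, and every $g_{t,t'}$ has the following properties on $\mathcal B_t$. Its derivatives of orders $1,\dots,d$ have multilinear norm at most $K$. Its $d$th derivative is H\"older continuous with exponent $s-d$ and constant $K$.
\end{definition}

For $s=1$ this says that the solution operators are $K$-Lipschitz. For larger $s$ they are also $K$-Lipschitz, and their Taylor polynomials of degree $d$ have remainder at most $K\|e\|^s$ at displacement $e$.

\begin{definition}
The recurrence is \textbf{slow} if $\|y_t-y_{t-1}\|\le V/t$ for all $t$. It is \textbf{smoothing} if, for all $t<t'$, the map $g_{t,t'}-g_{t,t'-1}$ is Lipschitz on $\mathcal B_t$ with constant $V/(t'-t)$.
\end{definition}

Smoothing is a nonlinear form of the estimate $\|A^t-A^{t-1}\|=O(1/t)$, which holds under Ritt's strengthening of the Kreiss condition \cite{nz}.

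\subsection{Methods with Bounded Storage}

\begin{definition}
A \textbf{method with $S$ bits and $M$ evaluations} starts by compressing $y_0$ into a memory of $S$ bits. In each of at most $M$ rounds, the memory determines an index $t$ and a vector $x$. The memory is then replaced by a function of its old contents and $g_t(x)$. At the end, an approximation to $y_T$ is decoded from the memory. All of these functions may depend on the parameters, the round number, and a random string, none of which is counted in $S$.
\end{definition}

Inline compression with any codec is a special case. For example, the \emph{plain method} takes each step once and rounds to a grid of spacing about $\min(\epsilon,1/K)/(KT)$. For a stable recurrence it reaches error $\epsilon$ with $\beta+\log_2T+O(1)$ bits per unknown.

Our upper bounds hold under a stricter accounting. An evaluation reads the entries of its argument from memory on demand. It delivers the entries of its result one at a time, deterministically and to a requested accuracy, and each entry is used at once. Everything else is counted in $S$, so no uncompressed array is ever formed.

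We use one standard fact about a polynomial map $P$ of degree at most $d$. Interpolation along lines writes $P(\lambda u)$ as a linear combination of the values $P(\nu u/d)$, $0\le\nu\le d$. Hence, if $\|P\|\le A$ on the unit ball, its homogeneous parts are $O(A)$ there. By polarization, $P$ has bound and Lipschitz constant $O(A)$ on every ball of fixed radius about $0$. The constants depend only on $d$ and the radius.

\subsection{Integer Arrays}

An integer vector with $\|x\|\le2^b$ can be stored in $(b+O(1))n$ bits: keep the $b$ bit planes of $x\bmod2^b$, and write the entries of $\lfloor x/2^b\rfloor$ in signed unary. Such an array can be updated in place with $O(n)$ additional bits.

Let $G\ge4$ and $Q\ge G^4$ be powers of two. A \emph{register} is an array in $\{0,\dots,Q-1\}^n$. Call $x\in\Z^n$ \emph{safe} if at most $2n/G$ entries of $x\bmod Q$ lie outside $[Q/G,\,Q-Q/G)$. Call a vector \emph{sparse} if it has at most $n_0=\lceil4n/G\rceil$ nonzero entries.

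\begin{lemma}\label{lem:safe}
For every $x\in\Z^n$ there is an integer $0\le\tau<Q$, computable from $x\bmod Q$, such that $x+\tau$ is safe. If $x$ is safe and $\|e\|\le2Q/G^2$, then $\lfloor(x+e)/Q\rfloor-\lfloor x/Q\rfloor$ is sparse.
\end{lemma}
\begin{proof}
Each entry leaves the stated range for exactly one of the $G/2$ shifts $\tau=2Ql/G$, $0\le l<G/2$. Averaging gives the first claim. For the second, at most $2n/G$ entries of $e$ have magnitude $Q/G$ or more. A smaller entry can change the quotient only at one of the at most $2n/G$ exceptional entries of $x$.
\end{proof}

Fix a prime $\Pi$ with $nQ^2<\Pi\le2nQ^2$, and define the linear \emph{checksum}
\[
\Phi(x)=\Big(\sum_{\nu=1}^n x_\nu\nu^l\bmod\Pi\Big)_{0\le l<2n_0}.
\]

\begin{lemma}\label{lem:check}
A sparse integer vector with entries smaller than $\Pi/2$ in magnitude can be recovered from its checksum, using $O(n_0\log\Pi)$ bits.
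\end{lemma}
\begin{proof}
Any $2n_0$ or fewer columns of the Vandermonde matrix defining $\Phi$ are independent modulo $\Pi$, so the vector is unique. Reed--Solomon syndrome decoding \cite{massey} finds it with $O(n_0)$ field elements of storage.
\end{proof}

\section{Storage Bounds for Inline Compression}\label{sec:bounds}

\subsection{A Lower Bound for Every Format}

A method with few bits can evaluate the operator at only a limited set of points. A small drift can be hidden between them.

\begin{theorem}\label{thm:lower}
Let $s\ge1$ and $K\ge3$. Suppose that a method with $S$ bits and $M$ evaluations has error at most $\epsilon$, with probability at least $2/3$, on every slow, smoothing recurrence that is stable of order $s$. Then
\[
S\ge(n-1)\Big(\frac{\beta+\log_2T}{s}-C_s\Big)-\log_2(3M),
\]
where $C_s$ depends only on $s$.
\end{theorem}
\begin{proof}
Write $\bar v$ for the mean of the entries of $v$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. For a constant $\alpha=\alpha(s)>0$, put
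\[
r=\Big(\frac{2\epsilon}{\alpha T}\Big)^{1/s},\qquad
\psi(v)=\alpha r^s\,\chi\big(\|v-\bar v\one\|_{\rms}^2/r^2\big).
\]
We may assume $r\le1$, since otherwise the claim is empty for a suitable $C_s$. For $m\le d+1$, the $m$th derivative of $\psi$ is $O(\alpha r^{s-m})$ in the rms norm, uniformly in $n$, and hence also in $\|\cdot\|$. Over a distance $\ell$, the $d$th derivative therefore changes by
\[
O\big(\alpha\min(r^{s-d},\,r^{s-d-1}\ell)\big)=O(\alpha\ell^{s-d}).
\]
Choose $\alpha$ so that this H\"older constant, and the derivatives of orders $1,\dots,d$, are at most $1$.

Draw $c$ uniformly from $[-1/2,1/2]^n$ and draw a uniform sign. Let $y_0=c$, and let every $g_t$ equal
\[
g(x)=c+\big(\overline{x-c}\pm\psi(x-c)\big)\one .
\]
The image of $g$ is the line $c+\R\one$, on which $g$ is a translation by $\pm(2\epsilon/T)\one$. Thus
\[
g^t(x)=g(x)\pm(t-1)(2\epsilon/T)\one\qquad(t\ge1).
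\]
The map $g$ is $2$-Lipschitz, and $g^t-g^{t-1}$ is constant for $t\ge2$. So the recurrence is stable of order $s$, slow, and smoothing. Its final state is $y_T=c\pm2\epsilon\one$.

Fix the random string. All possible evaluation points belong to a set $\mathcal X$ of size at most $M2^S$, which depends on neither $c$ nor the sign. For a given $x$, the points $c$ of the cube with $\psi(x-c)\ne0$ lie in a cylinder of height $\sqrt n$ over an $(n-1)$-dimensional ball of radius $r\sqrt n$. Its volume is at most
\[
\sqrt n\Big(\frac{2\pi e\,r^2n}{n-1}\Big)^{(n-1)/2}\le(10r)^{n-1}.
\]
If $\psi(x-c)=0$ for all $x\in\mathcal X$, the method behaves identically for the two signs and succeeds for at most one. Its success probability is therefore at most $\frac12+\frac12M2^S(10r)^{n-1}$. Comparing this with $2/3$ proves the theorem.
\end{proof}

\subsection{Polynomial Models of the Solution Operator}\label{sec:model}

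From now on $s>1$, so that $d\ge1$. We first define a way to compose polynomials without raising the degree. Let $P_1,\dots,P_k$ be polynomial maps of degree at most $d$, and set
\begin{equation}\label{eq:trunc}
v_0(\lambda)=\lambda u,\qquad v_j(\lambda)=P_j(v_{j-1}(\lambda))-(1-\lambda)P_j(0).
\end{equation}
Then $v_k(0)=0$ and $v_k(1)=P_k\circ\dots\circ P_1(u)$. The \emph{truncated composition} maps $u$ to the sum of the coefficients of $\lambda,\dots,\lambda^d$ in $v_k$. It is a polynomial map of degree at most $d$. For $d=1$ it is the ordinary composition.

Consider a segment of $N$ consecutive steps, a vector $x$ called the \emph{guide}, and a radius $\rho>0$. Pad the segment with identity steps to length $k^h$, where $h=\lceil\log_kN\rceil$. For a subinterval $I=(t,t']$, let
\[
f_I(u)=\rho^{-1}\big(g_{t,t'}(x+\rho u)-x\big).
\]
Divide the segment repeatedly into $k$ equal parts. The \emph{model tree} assigns a polynomial $P_I$ to each resulting interval. At a leaf, $P_I$ is the Taylor polynomial of $f_I$ of degree $d$ at $0$. At any other node, $P_I$ is the truncated composition of its $k$ children.

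A leaf can be evaluated to any accuracy from $d+1$ values of $g_t$. Indeed, interpolating $\lambda\mapsto f_I(\lambda u)$ at $0,\zeta,\dots,d\zeta$ and evaluating at $\lambda=1$ gives $P_I(u)+O(\zeta^{s-d})$ for $\|u\|\le1$.

\begin{lemma}\label{lem:model}
Fix $s>1$, $K$, and $\delta>0$. For every sufficiently large $k$ there are constants $c,C>0$ with the following property. Let the recurrence be stable of order $s$, and suppose that $\rho\le c$ and $N^{1+\delta}\rho^{s-1}\le c$. Suppose that an exact orbit $\tilde y_t$ of the recurrence satisfies
\[
\|\tilde y_t-x\|\le3\rho,\qquad\|\tilde y_t-y_t\|\le1/(2K)
\]
throughout the segment. Then, at every node and for $\|u\|\le1$,
\[
\|P_I(u)-f_I(u)\|\le CN^{1+\delta}\rho^{s-1},\qquad\|P_I(u)\|\le4K+4 .
\]
\end{lemma}
\begin{proof}
In this proof, $O(\cdot)$ depends only on $s$ and $K$, while $C_k$ may also depend on $k$. Put $R=4K+4$. For small $c$, the stability bounds apply to every $f_I$ on the ball of radius $K(R+3)+4$. There $f_I$ is $K$-Lipschitz, and comparison with $\tilde y$ gives
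\[
\|f_I(u)\|\le3+K(\|u\|+3).
\]
For $m\ge1$, its Taylor term of degree $m$ is at most $K\rho^{m-1}\|u\|^m$. Its Taylor remainder is $O(\rho^{s-1})$.

Let $E_i$ be the largest error on the unit ball at height $i$, so that $E_0\le K\rho^{s-1}$. Consider a node with children $P_j$ that model maps $f_j$ at height $i$. Assume for now that $E_i$ is smaller than a suitable constant depending on $k$.

The difference between $P_j$ and the Taylor polynomial of $f_j$ has degree at most $d$, and it is $O(E_i+\rho^{s-1})$ on the unit ball. Hence
\[
E':=\max_j\sup_{\|v\|\le R}\|P_j(v)-f_j(v)\|=O(E_i+\rho^{s-1}).
\]
For $\|u\|\le1$, put $w_0=u$ and $w_j=P_j(w_{j-1})$. Telescope, propagating each error by the exact solution operator. As long as the earlier $w_l$ have norm at most $R$, this gives
\[
\|w_j-f_j\circ\dots\circ f_1(u)\|\le KjE'\le1 .
\]
The exact value has norm at most $R-1$, so the condition on the $w_l$ holds by induction. The untruncated composition therefore has error at most $KkE'$.

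If $d\ge2$, we must also bound the discarded terms. Let $\eta=\rho+E_i^{1/(d-1)}$. For $1\le m\le d$, the homogeneous part of $P_j$ of degree $m$ is $O(\eta^{m-1})$ on the unit ball, and $P_j(0)=O(1)$. By \eqref{eq:trunc}, $\|\eta v_k(\lambda)\|\le C_k$ whenever $|\eta\lambda|\le1$. Since $v_k$ has degree at most $d^k$, its coefficient of $\lambda^l$ is at most $C_k\eta^{l-1}$. The discarded terms thus total at most
\[
C_k\eta^d\le C_k\big(\rho^{s-1}+E_i^{d/(d-1)}\big).
\]
For small $E_i$, the last contribution is at most $E_i$. In all cases,
\[
E_{i+1}\le C_1kE_i+C_k\rho^{s-1},\qquad C_1=C_1(s,K)\ge1 .
\]
Choose $k\ge2$ with $k^\delta\ge C_1$. Then $E_i\le C_kN^{1+\delta}\rho^{s-1}$ for all $i\le h$. For small $c$, this justifies the smallness assumption inductively and gives $\|P_I\|\le R$ on the unit ball.
\end{proof}

The model is an exactly defined polynomial. We may therefore compute it by a procedure that greatly amplifies rounding errors, without amplifying the Taylor remainders estimated above.

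\subsection{Evaluation in Shared Registers}

The next theorem extracts a window of digits from the value of the model. The height $h$ of the tree enters the number of bits per unknown only through $\log h$.

\begin{theorem}\label{thm:tree}
Fix $d\ge1$, $k\ge2$, $K_1\ge1$, and $\delta>0$, and let $H\ge2$. There are $G$ and $Q$ of size $(H\log_22n)^{O(1)}$ for which the following holds. Let $P$ be the root of a model tree of height $h$ whose nodes are bounded by $K_1$ on the unit ball. Let $u$ be a read-only rational vector with $\|u\|\le1$, and let $\theta\ge1$ be a power of two with $h+\log_2\theta<H$. A deterministic procedure computes $z\bmod Q$ and $\Phi(z)$ for some $z\in\Z^n$ with
\[
\|z-\theta P(u)\|\le3 .
\]
It uses $O(n\log Q)+(H\log_22n)^{O(1)}$ bits and $O((C_dk)^h\theta^\delta)$ evaluations, where $C_d$ depends only on $d$.
\end{theorem}
\begin{proof}
The value of $C_d$ may change from line to line. Let $G$ be the least power of two exceeding $(H\log_22n)^{c_1}$. By taking $c_1$ large, we may assume that $G$ exceeds any given constant and any fixed power of $H$. For integers $c_2,c_3$, put
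\[
\sigma_0=1,\qquad\sigma_j=G^4\sigma_{j-1}^d,\qquad\Gamma=G^{c_2},\qquad B=\Gamma^{c_3},\qquad Q=G^3B .
\]
Define $\gamma$ by $B^\gamma=2^{d+1}k$, and take $c_3$ so large that $\gamma\le\delta$ and $\Gamma^\gamma\le2$. The exponent $c_2>3$ is chosen in Step 4 and does not depend on $c_1$.

\medskip\noindent\emph{Step 1: repeatable rounding.}
All levels of the recursion share $(k+1)d+3$ registers. A \emph{call} receives a node $P$, a rational scale $\theta$, a vector $u$ in the unit ball, and an integer $\alpha$. It also receives $d$ \emph{source} registers, a \emph{dither} register with content $a$, and a \emph{target} register, all distinct. The entries of $u$ must be computable from the source registers and from data that the call does not change.

A \emph{ticket} for $(P,\theta,u,a)$ is a pair $(\tau,\Phi(z))$ with $0\le\tau<Q$. Here $z=\lfloor(Z+a+\tau)/Q\rfloor$ for some $Z\in\Z^n$ such that $Z+a+\tau$ is safe and
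\begin{equation}\label{eq:Z}
\|Z-Q\theta P(u)\|\le Q/G^2 .
\end{equation}
It follows that $\|z-\theta P(u)\|\le3$. By Lemmas~\ref{lem:safe} and \ref{lem:check}, a ticket determines its vector $z$ uniquely. We prove the following by induction on the height.

\begin{quote}
\textbf{Claim.} Whatever the registers contain, a call adds $\alpha z$ to the target modulo $Q$ and restores all other registers. If a ticket is supplied, $z$ is its vector. Otherwise the call returns a ticket for the $z$ that it used.
\end{quote}

It suffices to construct a \emph{scan}. A scan produces a list of integer vectors $W$, entry by entry, whose sum $Z$ satisfies \eqref{eq:Z}, and it restores all registers. Two scans within one call must produce the same list, even if the dither and target are changed as the entries are produced.

Given a scan, the call proceeds as follows.
\begin{enumerate}
\item Run the scan. Add each $W$ to the dither modulo $Q$. Add $\alpha$ times the resulting carry to the target, and accumulate the checksums of the carries. The dither now holds $(Z+a)\bmod Q$.
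\item If no ticket was supplied, choose $\tau$ so that $Z+a+\tau$ is safe. Treat the carry that adding $\tau$ to the dither would produce in the same way as the others. The carries now sum to $z'=\lfloor(Z+a+\tau)/Q\rfloor$.
\item If no ticket was supplied, record $(\tau,\Phi(z'))$ as the new ticket. Otherwise $z-z'$ is sparse by Lemma~\ref{lem:safe} and has norm at most $6$. Recover it from $\Phi(z)-\Phi(z')$, and add $\alpha(z-z')$ to the target.
\item Run the scan again, subtracting each $W$ from the dither and ignoring the carries.
\end{enumerate}
This proves the Claim once a scan is available. At a leaf, the scan lists the $d+1$ terms of the interpolation formula in Section~\ref{sec:model}, multiplied by $Q\theta$ and rounded to integers.

\medskip\noindent\emph{Step 2: a chain of bounded degree.}
Now let $P$ have children $P_1,\dots,P_k$. For $X=(X_1,\dots,X_d)\in(\R^n)^d$, write
\[
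X(\lambda)=\sum_l\lambda^lX_l,\qquad\|X\|=\max_l\|X_l\|.
\]
Let $F_j(X)$ consist of the coefficients of $\lambda,\dots,\lambda^d$ in $P_j(X(\lambda))-(1-\lambda)P_j(0)$. Then $P(u)$ is the sum of the components of $F_k\circ\dots\circ F_1(u,0,\dots,0)$.

Suppose that $\|X\|\le2\sigma_{j-1}$. Interpolate in $\lambda$ at $0,\dots,d^2$, and then interpolate along lines to bring the arguments into the unit ball. This gives
\begin{equation}\label{eq:F}
F_j(X)_l=\sum_{\iota\le C_d}c_{\iota l}\,P_j(u_\iota),\qquad\|u_\iota\|\le1,\qquad|c_{\iota l}|\le C_d\sigma_{j-1}^d .
\end{equation}
Each $u_\iota$ is a known rational combination of the components of $X$. In particular, $\|F_j(X)\|\le\sigma_j/G^3$.

Divide the $kd+1$ registers not named in the call into bundles $R_1,\dots,R_k$ of $d$ registers each and one further register $R'$. At the start of the call, shift each register of each bundle so that it is safe. Undo these shifts at the end. Let $r_j$ be the shifted content of $R_j$.

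For $\mu\in\{1,\dots,d+1\}$, define polynomial maps by
\[
\phi_k(X)=\sum_lX_l,\qquad
\phi_{j-1}(X)=\phi_j\Big(F_j(X)+\frac{\sigma_j}{\mu Q}r_j\Big).
\]
Suppose that each $X_l$ is a polynomial of degree at most $l$ in some auxiliary variables. Then $F_j(X)$ has the same property, and adding an affine function of the variables preserves it. We draw two conclusions.

First, each $\phi_j$ has degree at most $d$. It is bounded by $2d\sigma_k$ on the ball of radius $2\sigma_j$, so its Lipschitz constant there is at most $C_d\sigma_k$.

Second, $\phi_0(u,0,\dots,0)$ is a polynomial of degree at most $d$ in $1/\mu$, whose value at $1/\mu=0$ is $P(u)$. Hence there are rational weights $\kappa_\mu$, depending only on $d$, such that
\begin{equation}\label{eq:cancel}
P(u)=\sum_{\mu=1}^{d+1}\kappa_\mu\,\phi_0^{(\mu)}(u,0,\dots,0).
\end{equation}
This identity removes the unknown contents $r_j$.

\medskip\noindent\emph{Step 3: the scan.}
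Let $\bar\theta$ be the least power of two that is at least $\max(1,|\theta|)$, and put $\Theta=\Gamma\bar\theta/Q$. Note that $\Theta>1/B$.

For each $\mu$, we traverse an auxiliary tree of depth $k$ in depth-first order. A vertex $w$ carries a vector $X_w$, a weight $\omega_w$, and a power of two $\Theta_w>1/B$. At the root these are $(u,0,\dots,0)$, $1$, and $\Theta$.

Let $w$ have depth $j-1<k$ and $\|X_w\|\le2\sigma_{j-1}$. Define the integer $p\ge0$ by $B^{p-1}<\Theta_w\le B^p$, and put
\[
Y=(Q/\sigma_j)F_j(X_w),\qquad\theta_i=\min(B^i,\Theta_w)\quad(0\le i\le p).
\]
Then $\|Y\|\le B$. By \eqref{eq:F}, each component of $\theta_iY$ is a sum of at most $C_d$ terms $\theta'P_j(u_\iota)$ with $|\theta'|\le Q\theta_i$.

To each term we associate a subcall. Its source is $R_{j-1}$, or the source of the present call if $j=1$. Its dither is $R'$, and its target is the appropriate register of $R_j$. Its first use creates a ticket, which is kept until the present call ends. All later uses supply that ticket. Summing the vectors of these tickets defines $\hat z_i\in(\Z^n)^d$ with
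\[
\|\hat z_i-\theta_iY\|\le C_d .
\]
We can add any integer multiple of $\hat z_i$ to $R_j$, and the tickets give its checksums.

Define
\[
z_i=(B^i/\theta_i)\hat z_i,\qquad e_0=z_0,\qquad e_i=z_i-Bz_{i-1}\quad(1\le i\le p).
\]
The factor $B^i/\theta_i$ equals $1$ for $i<p$, and it is an integer less than $B$ for $i=p$. Therefore
\begin{equation}\label{eq:digits}
\|e_i\|\le C_dB,\qquad\Big\|\sum_{i=0}^pB^{-i}e_i-Y\Big\|\le C_d/\Theta_w .
\end{equation}

For a multi-index $\bm=(m_1,\dots,m_p)$ with $|\bm|\le d$, let
\[
e_\bm=e_0+\sum_{i=1}^pm_ie_i,\qquad
\ell(\bm)=\sum_{i:\,m_i>0}i,\qquad
\omega(\bm)=\binom{d-\sum_{i=1}^pB^{-i}}{d-|\bm|}\prod_{i=1}^p\binom{B^{-i}}{m_i}.
\]
The numbers $\omega(\bm)$ are the Lagrange basis polynomials for the simplex lattice $|\bm|\le d$, evaluated at $(B^{-1},\dots,B^{-p})$. Thus every polynomial map $\phi$ of degree at most $d$ satisfies
\begin{equation}\label{eq:quad}
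\phi\Big(\sum_{i=0}^pB^{-i}e_i\Big)=\sum_{|\bm|\le d}\omega(\bm)\,\phi(e_\bm).
\end{equation}
Since $|\binom tm|\le t$ for $0<t<1$ and $m\ge1$, we also have $|\omega(\bm)|\le2^dB^{-\ell(\bm)}$.

The children of $w$ are indexed by the $\bm$ with $\ell(\bm)\le p$, and carry
\[
X_{w\bm}=\frac{\sigma_j}{\mu Q}(r_j+\mu e_\bm),\qquad
\omega_{w\bm}=\omega_w\,\omega(\bm),\qquad
\Theta_{w\bm}=\Theta_wB^{-\ell(\bm)}>1/B .
\]
To enter a child, add $\mu e_\bm$ to $R_j$ by subcalls. To leave it, subtract the same vector.

By \eqref{eq:digits}, $\|\mu e_\bm\|\le Q/G^2$, so $\|X_{w\bm}\|\le2\sigma_j$. Because $r_j$ is safe, each component of $r_j+\mu e_\bm$ differs from its stored residue by a sparse vector. This difference has entries of magnitude at most $2nQ$, and its checksum is known. We recover and store it by Lemma~\ref{lem:check}. The bundle $R_j$ can then serve as the source for $X_{w\bm}$.

At each vertex $w$ of depth $k$, the scan lists
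\[
W=\lfloor Q\theta\,\kappa_\mu\,\omega_w\,\phi_k(X_w)\rfloor .
\]
The content of $R'$ is the same at every subcall, and every subcall restores all registers except its target. By induction on depth, a second scan meets the same vectors $X_w$, so the stored tickets remain valid. It therefore produces the same list, whatever has happened to the dither and target of the present call.

\medskip\noindent\emph{Step 4: accuracy.}
A subcall has $\bar\theta'\le Q\theta_i\le\Gamma\bar\theta$, and $\Gamma\le B$. Hence $p\le H$ throughout the recursion. Each auxiliary tree has at most $(H+1)^{dk+1}$ vertices.

Apply \eqref{eq:quad} to the polynomial $e\mapsto\phi_j\big(\sigma_j(r_j+\mu e)/(\mu Q)\big)$. There are two errors. The first is the error in \eqref{eq:digits}. The second comes from the omitted multi-indices, each of which has weight at most
\[
2^dB^{-p-1}\le2^dG^3/(Q\Theta_w).
\]
The bounds on $\phi_j$ from Step 2 give
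\[
\Big\|\phi_{j-1}(X_w)-\sum_{\ell(\bm)\le p}\omega(\bm)\,\phi_j(X_{w\bm})\Big\|\le\frac{G^{c_4}}{Q\Theta_w},
\]
where $c_4$ depends only on $d$ and $k$.

We also have $|\omega_w|\le2^{dk}\Theta_w/\Theta$. Multiply the last inequality by $|\omega_w|$, sum over the vertices, and use \eqref{eq:cancel}. The sum of the unrounded listed vectors differs from $Q\theta P(u)$ by at most
\[
Q|\theta|\,\frac{G^{c_4+1}}{Q\Theta}\le\frac{QG^{c_4+1}}{\Gamma}.
\]
The floors contribute at most $G$. Taking $c_2=\lceil c_4\rceil+4$, with $c_4\ge1$, proves \eqref{eq:Z} and completes the proof of the Claim.

\medskip\noindent\emph{Step 5: cost.}
We show that a call at height $h$ makes at most $2(d+1)(C_dk)^h\bar\theta^{\,\gamma}$ evaluations. This is clear at a leaf. For the inductive step, we bound the sum of $\bar\theta'^{\,\gamma}$ over the subcalls.

Consider the children of $w$ whose largest used digit has index $p-l$, counting index $0$ for $\bm=0$. The support of such an $\bm$ lies in $\{1,\dots,l\}\cup\{p-l\}$. So there are at most $(l+2)^d\le2^{(l+1)d}$ of them. Entering and leaving each one takes $C_d$ subcalls, all with $\bar\theta'\le Q\theta_{p-l}$. Moreover, $\theta_p=\Theta_w$ and $\theta_{p-l}\le\Theta_wB^{1-l}$ for $l\ge1$. Since $B^\gamma=2^{d+1}k$, the vertex $w$ contributes at most $C_d(Q\Theta_w)^\gamma$.

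At most $(l+1)^d\le2^{ld}$ multi-indices have $\ell(\bm)=l$. Hence
\[
\sum_\bm\Theta_{w\bm}^\gamma\le\Theta_w^\gamma\Big(1+\sum_{l\ge1}(2k)^{-l}\Big)\le(1+1/k)\,\Theta_w^\gamma .
\]
The sum of $\Theta_w^\gamma$ over any one depth is therefore at most $3\Theta^\gamma$. Sum over the $k$ depths, the $d+1$ values of $\mu$, and the two scans. The total is at most
\[
C_dk(Q\Theta)^\gamma=C_dk(\Gamma\bar\theta)^\gamma\le2C_dk\,\bar\theta^{\,\gamma},
\]
as required.

The registers occupy $O(n\log Q)$ bits. At most $H$ calls are active at once. Each holds $H^{O(1)}$ tickets, checksums, and sparse vectors of $O(n_0\log\Pi)$ bits each, together with counters and scalars of $(H\log G)^{O(1)}$ bits. For large $c_1$, these occupy at most $n+(H\log_22n)^{O(1)}$ bits in all.

Finally, one call at the root, with a zero target and $\alpha=1$, gives $z\bmod Q$ and $\Phi(z)$.
\end{proof}

The next lemma overwrites the input with the output, so that the two need not be stored side by side.

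\begin{lemma}\label{lem:inplace}
Let $\phi$ be bounded by $K_2$ and $K_2$-Lipschitz on $[0,1)^n$, and let $G\ge K_2+18$. For $b\ge1$, put $b'=b+\lceil\log_2(6b+6)\rceil$. Suppose that, for any stored $u'\in[0,1)^n$ and any $0\le i\le b'$, a subroutine returns the residue modulo $Q$ and the checksum of an integer vector within $3$ of $2^i\phi(u')$.

Then an array $u\in[0,1)^n$ with $b$ bits per entry can be overwritten by a vector in $2^{-b}\Z^n$ that is within $2^{1-b}$ of $\phi(u)$. This takes $O(b^2)$ subroutine calls. Apart from the subroutine and a few checksums, it uses $(b'+O(\log Q))n$ bits.
\end{lemma}
\begin{proof}
Let $u^{(j)}$ be $u$ truncated to $j$ bits. Put $v_0=\phi(0)$ and $v_j=\phi(u^{(j)})-\phi(u^{(j-1)})$ for $j\ge1$. Then $\phi(u)=\sum_{j=0}^bv_j$ and $\|v_j\|\le K_22^{-j}$.

Process $j=b,b-1,\dots,0$. For $i=j,\dots,b'$, at most two calls give the residue and checksum of an integer vector $z_i$ within $6$ of $2^iv_j$. The vectors $z_j$ and $z_i-2z_{i-1}$ have norm at most $K_2+18$. Each differs from its centered residue by a sparse vector, so Lemma~\ref{lem:check} recovers it. Add these vectors to an accumulator, with weights $2^{b'-j}$ and $2^{b'-i}$ respectively. Their weighted sum is $z_{b'}$. Then discard bit plane $j$ of $u$, if $j\ge1$.

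During stage $j$, the accumulator has norm $O((K_2+6)2^{b'-j})$, and only $j$ planes of $u$ remain. This gives the storage bound. At the end, $2^{-b'}$ times the accumulator has error at most $6(b+1)2^{-b'}\le2^{-b}$. Truncation to $b$ fractional bits adds at most $2^{-b}$.
\end{proof}

\subsection{Smooth Advancement Operator}

We now join the segments. The point that needs care is that the \emph{computed} trajectory must remain close to each guide. Either of the two hypotheses below ensures this.

\begin{theorem}\label{thm:upper}
Fix $s>1$, $K\ge3$, and $\delta>0$. There are a constant $C$ and a deterministic method with the following property. Let the recurrence be slow and stable of order $s$, and suppose that either
\begin{enumerate}
\item[(a)] the recurrence is smoothing, or
\item[(b)] $\epsilon\le T^{-1/(s-1)}$.
\end{enumerate}
Then the method computes $y_T$ with error at most $\epsilon$. It uses $M\le CT(T/\epsilon)^\delta$ evaluations and
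\[
S\le n\Big(\beta+\frac{\beta+\log_2T}{s}+\delta\log_2T+C\log\log\frac{nT}{\epsilon}\Big)+\Big(\log\frac{nT}{\epsilon}\Big)^C
\]
bits.
\end{theorem}
\begin{proof}
It suffices to prove the bounds with $\delta$ multiplied by a constant depending on $s$. Choose $k$ large enough for Lemma~\ref{lem:model} and so that $k^\delta\ge C_d$. Round $V$ up to a power of two. Use Theorem~\ref{thm:tree} with $K_1=4K+4$ and with $H$ a sufficiently large multiple of $\log_2(T/\epsilon)$. Then $\log Q=O(\log\log(nT/\epsilon))$.

We first take $T$ larger than a constant. Put $\epsilon_1=\epsilon T^{-3\delta/(s-1)}$. Let $\rho$ be the largest power of two with
\begin{equation}\label{eq:rho}
\rho^s\le\epsilon_1T^{-1-2\delta},
\end{equation}
and put $\xi=\rho\epsilon_1$. The state is stored on a grid of spacing $\xi'$, a power of two in $(\xi/8,\xi/4]$.

Make the first step a segment by itself. Cut each range $(2^m,2^{m+1}]$ into segments of length
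\[
N_m=\max(1,\rho2^m/V),
\]
and stop at $T$. Denote the endpoints by $0=t_0<\dots<t_J=T$, so that $J=O(V\rho^{-1}\log T)$. Since the recurrence is slow, $y_t$ moves by at most $\rho$ on any segment with $N_m>1$.

Let $x_j$ be the stored state at time $t_j$. Put $x_0^-=y_0$ and $x_j^-=g_{t_{j-1},t_j}(x_{j-1})$. We maintain the invariant
\begin{equation}\label{eq:kick}
\|x_j-x_j^-\|\le\xi ,
\end{equation}
which holds for $j=0$ after $y_0$ is rounded.

Suppose that \eqref{eq:kick} holds up to index $j$, and let $\tilde y_t=g_{t_j,t}(x_j)$. Telescoping gives
\begin{equation}\label{eq:tele}
\tilde y_t-y_t=\sum_{i\le j}\big(g_{t_i,t}(x_i)-g_{t_i,t}(x_i^-)\big).
\end{equation}
For $t\ge t_j$, this has norm at most
\[
\Delta:=K(J+1)\xi=O(\epsilon_1\log^2T).
\]
For large $T$ we have $\Delta\le\min(\epsilon,1/(2K))$. By induction, all the points $x_i$ and $x_i^-$ therefore lie in $\mathcal B_{t_i}$, as the estimate requires.

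\medskip\noindent\emph{Segments with $N_m=1$.}
Fix a power of two $\rho_0\in(1/(4K),1/(2K)]$. Write $x_j=x+\rho_0u$, with $x\in\rho_0\Z^n$ and $u\in[0,1)^n$. Apply Lemma~\ref{lem:inplace} to
\[
\phi(u)=\rho_0^{-1}\big(g_{t_j+1}(x+\rho_0u)-x\big),
\]
whose subroutine is a direct evaluation. This produces $x_{j+1}$ with error at most $2\xi'\le\xi$.

\medskip\noindent\emph{Segments with $N_m>1$.}
We claim that $\|\tilde y_t-x_j\|\le2\rho$ throughout the segment. In case (b), the choice of $\rho$ gives
\[
(\epsilon_1/\rho)^s\le2^s\epsilon_1^{s-1}T^{1+2\delta}\le2^sT^{-\delta}.
\]
Hence $\Delta\le\rho/2$ for large $T$, and $\|\tilde y_t-x_j\|\le\rho+2\Delta\le2\rho$.

In case (a), subtract \eqref{eq:tele} at time $t_j$ from \eqref{eq:tele} at time $t$, and apply the smoothing condition to each step. This gives
\[
\|\tilde y_t-x_j\|\le\rho+\xi V\sum_{i\le j}\ \sum_{t'=t_j+1}^{t}\frac1{t'-t_i}.
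\]
The term $i=j$ of the double sum is $O(\log T)$. Each other term is at most $N_m/(t_j-t_i)$. The endpoints $t_i\ge2^{m-1}$ are spaced at least $N_m/2$ apart, so together they contribute $O(\log T)$. Each earlier endpoint contributes at most $2\rho/V$, so these also contribute $O(\log T)$. Thus
\[
\|\tilde y_t-x_j\|\le\rho+O(\rho\epsilon_1\log^2T)\le2\rho ,
\]
which proves the claim.

Write $x_j=x+\rho u$, with $x\in\rho\Z^n$ and $u\in[0,1)^n$, and take $x$ as the guide. Then $\|\tilde y_t-x\|\le3\rho$. The segment has length $N\le\rho T$, so \eqref{eq:rho} gives
\[
N^{1+\delta}\rho^{s-1}\le\epsilon_1T^{-\delta}.
\]
For large $T$, Lemma~\ref{lem:model} applies and shows that the root $P$ of the model tree satisfies
\[
\|x+\rho P(u)-x_{j+1}^-\|\le\xi/2 .
\]
Apply Lemma~\ref{lem:inplace} to $P$, with $b=\log_2(\rho/\xi')$ and with Theorem~\ref{thm:tree} as the subroutine. This adds an error of at most $2\xi'\le\xi/2$. Hence \eqref{eq:kick} holds for $j+1$.

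\medskip\noindent\emph{Totals.}
The final error is at most $\Delta\le\epsilon$. Apart from the additive polylogarithmic term, the guide, the array being overwritten, and the working space occupy
\[
\log_2(1/\xi)+O(\log Q)=\beta+\frac{\beta+\log_2T}{s}+O_s(\delta)\log_2T+O(\log Q)
\]
bits per unknown. A segment of length $N$ costs $O(b^2N^{1+\delta}2^{\delta b'})$ evaluations, where $b'=O_s(\log(T/\epsilon))$ for $\delta\le1$. Summing over the segments gives $O\big(T(T/\epsilon)^{O_s(\delta)}\big)$.

If $T$ is bounded by a constant, use only single steps, with $\xi$ a sufficiently small constant multiple of $\epsilon$.
\end{proof}

The scales in Theorem~\ref{thm:tree} are at most $2^{O(H\log G)}$. The method therefore needs the values of $g_t$ to $O(\log(T/\epsilon)\log\log(nT/\epsilon))$ bits. This precision is used only for scalars in transit.

Combining the two bounds determines the optimal storage.

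\begin{corollary}\label{cor:sharp}
Fix $s\ge1$, $K\ge3$, $\epsilon\le1/4$, and $0<c<1$. Let $T\to\infty$ with $T^c\le n\le T^{1/c}$. Consider methods that make at most $T^{1/c}$ evaluations and have error at most $\epsilon$ with probability at least $2/3$.

For the class of slow, smoothing recurrences that are stable of order $s$, the least possible storage is
\[
\frac Sn=\Big(\frac1s+o(1)\Big)\log_2T .
\]
It is attained deterministically with $T^{1+o(1)}$ evaluations. If $s>1$ and the smoothing condition is dropped, the least storage lies between $(1/s-o(1))\log_2T$ and $(2/(s-1)+o(1))\log_2T$ bits per unknown.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives both lower bounds. For $s=1$, the plain method gives the upper bound. For $s>1$, use Theorem~\ref{thm:upper}(a), and let $\delta$ tend to $0$ sufficiently slowly. Without smoothing, use part (b) with tolerance $T^{-1/(s-1)}$.
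\end{proof}

\subsection{Kreiss Bounded Linear Advancement Operator}

For affine operators the model is exact, and no condition on the speed of the trajectory is needed.

\begin{corollary}\label{cor:affine}
Fix $K$ and $\delta>0$. Suppose that every $g_t$ is affine, that the linear part of every $g_{t,t'}$ has norm at most $K$, and that $\|y_t\|\le1$ for all $t$. Then a deterministic method computes $y_T$ with error at most $\epsilon$, using $O(T(T/\epsilon)^\delta)$ evaluations and
\[
n\big(\beta+O(\log\log(nT/\epsilon))\big)+(\log(nT/\epsilon))^{O(1)}
\]
bits.
\end{corollary}
\begin{proof}
Round $y_0$ to $\beta+O(1)$ fractional bits. Use a single segment with $d=1$, $\rho=1$, and the integer part of the rounded vector as the guide. Every node equals $f_I$ and is $O(K)$ on the unit ball. Apply Theorem~\ref{thm:tree} with large $k$, and then Lemma~\ref{lem:inplace}.
\end{proof}

\section{Examples}\label{sec:examples}

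We check the hypotheses for nonlinear analogues of the diffusion, advection, and fixed-point problems considered in \cite{fox}.

\subsection{Reaction--Diffusion Example}

Work in the maximum norm, and let
\[
g(x)=Ax+\Delta t\,F(x),\qquad T\Delta t\le1,\qquad\|A^t\|\le K_0\quad\text{for all }t .
\]
Let $F$ act entrywise by a function that is bounded together with its first $d+1$ derivatives. Scale the problem so that $\|y_t\|\le1$. Variation of constants gives
\begin{equation}\label{eq:voc}
g^t(x)=A^tx+\Delta t\sum_{i<t}A^{t-1-i}F(g^i(x)).
\end{equation}
Differentiate repeatedly and apply the discrete Gronwall inequality. This bounds the derivatives of $g^t$ of orders $1,\dots,d+1$, independently of $n$ and $T$. The recurrence is therefore stable of order $s$.

Suppose also that $\|A^t-A^{t-1}\|\le K_0/t$, which is the usual estimate for a dissipative discretization of diffusion. By \eqref{eq:voc}, the map $g^t-g^{t-1}$ and its first derivative are
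\[
O\big(1/t+\Delta t\log(2t)\big)=O\big(\log(2T)/t\big)
\]
on bounded sets. The recurrence is thus slow and smoothing, even for rough initial data. If all derivatives of $F$ are bounded, $s$ may be taken arbitrarily large. For $\epsilon\ge T^{-O(1)}$ and $n$ polynomially related to $T$, Theorem~\ref{thm:upper} then needs only $o(\log T)$ guard bits.

\subsection{Advection Example}

Now let $A$ be merely power bounded, as for an upwind scheme under its CFL condition. If $\|y_1-y_0\|=O(1/T)$, then
\[
\|y_{t+1}-y_t\|=\|g^t(y_1)-g^t(y_0)\|=O(1/T).
\]
So the recurrence is slow, and Theorem~\ref{thm:upper}(b) applies. Linear schemes that are stable only in the Euclidean norm, such as Lax--Wendroff, are covered by Corollary~\ref{cor:affine} with the rms norm.

\subsection{Fixed-Point Example}

Let $g_t=g$ be a contraction with constant $L$ and fixed point $y^*\in\mathcal B_0$. Suppose that the recurrence is smoothing and stable of order $s>1$. Since $g^t-g^{t-1}$ vanishes at $y^*$, the recurrence is automatically slow. Taking $T=O(\beta/(1-L))$ brings $y_T$ within $\epsilon$ of $y^*$. In the storage bound, the term $\log_2\frac1{1-L}$ of the plain method is then replaced by $(\frac1s+\delta)\log_2\frac1{1-L}$, at the price of the additional terms in Theorem~\ref{thm:upper}.

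\section{Conclusion}

For slow, smoothing recurrences at fixed accuracy, the worst-case storage cost of inline compression is governed by the smoothness $s$ of the solution operator. With the number of unknowns polynomially related to $T$, Corollary~\ref{cor:sharp} identifies it as $(1/s+o(1))\log_2T$ bits per unknown. No format does better with polynomially many evaluations, and $T^{1+o(1)}$ evaluations suffice to reach the bound.

The construction establishes a limit and is not yet a practical codec. Its constants grow very quickly as $\delta$ decreases, and we report no experiments. The lower bound concerns the whole class, so a particular stencil may admit a cheaper method. Three questions remain open. The two sides of \eqref{eq:main} differ when $\beta$ is comparable to $\log T$. Without smoothing, the optimal coefficient is not determined exactly. Finally, we do not know whether high smoothness alone permits $o(\log T)$ guard bits when a nonlinear trajectory moves by a constant amount at every step.

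\end{document}
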